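\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Optimal Regret for Online Demand Response Pricing with Selective Calling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a utility that decides in every time slot which consumers to call into a demand response event and what price to offer them. The consumers have unknown quadratic costs, their responses are noisy, and the target varies over time. When everyone is called, Li, Wang and Zhang obtained logarithmic regret from the aggregate response alone. They left selective calling open. We determine its minimax regret, up to constant factors, for every target sequence and every fixed number of consumers. Let $h$ be the largest integer such that $h$ of the $T$ targets fit in an interval of length $h^{-1/6}$. With individual meters the minimax regret is $\Theta(h^{2/3})$. This is $\Theta(T^{2/3})$ for a constant target and $\Theta(T^{4/7})$ for evenly spread targets, and no sequence allows a smaller order than $T^{4/7}$. With an aggregate meter the minimax regret is $\Theta(T^{2/3})$ for every sequence. Our algorithms know neither the horizon nor the future targets, while the lower bounds hold even if both are known.
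\end{abstract}

\section{Introduction}
A utility running a demand response (DR) program wants a prescribed change in load at the smallest cost to its consumers. It does not know their cost functions, and it often has no time to negotiate. Li, Wang and Zhang \cite{LWZ} modeled this situation as an online problem: in each slot the utility sees a target, commits to one price, and observes a noisy response. They reached three encouraging conclusions. The regret is logarithmic in the horizon $T$. Variation in the targets supplies all the necessary exploration. Only the aggregate response has to be measured.

In their model every consumer takes part in every event. When calls are costly or limited, the utility must also choose whom to call, and this is the problem left open in the conclusion of \cite{LWZ}. We solve it, and find that all three conclusions change.

The reason is that pricing a group and choosing a group require different information. To price a given group, the utility only needs to know how much it delivers near the right price. To choose between groups, it needs to know what delivery costs them. This cost is never observed. It depends on the slope of each user's response, which can be learned only by calling that user at different prices. Moving targets do move the prices. However, they also change which group should be called, so a user may be worth calling only in a narrow range of prices. The regret turns out to be governed by how many targets such a range can hold.

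\subsection{Literature Review}
Pricing without selection is a version of the multiperiod control problem \cite{AT}. Logarithmic regret is known for a constant target \cite{LR} and for finitely many target levels \cite{JTZ}. A logarithm law for least squares self-tuning with any bounded reference is given in \cite{Liu}. Noise-free equilibrium pricing with general costs is studied in \cite{JSA}. That exogenous variation can replace exploration was also shown in \cite{KB,QB}. None of these works chooses the participants.

The closest work on selection is by Li, Hu and Li \cite{LHL}. Their users respond with unknown probabilities, and the loss is the observed mismatch. They obtain instance-dependent bounds of $O(\log T)$ for a fixed target and $O(\sqrt{T\log T})$ for varying targets. Their model has no price and no user cost, so the difficulty above does not arise. To our knowledge, no regret rate was known for the joint problem.

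Cesa-Bianchi, Colomboni and Kasy \cite{CCK} showed that inferring unobserved welfare from a nonparametric demand curve costs $T^{2/3}$. The same exponent marks the hard games of partial monitoring \cite{Bartok}, and our lower bound for the aggregate meter is of that familiar type. Kirschner, Lattimore and Krause \cite{KLK} showed that finite linear games have rate $0$, $T^{1/2}$, $T^{2/3}$ or $T$, up to logarithms, and that contexts can improve observability. Lattimore \cite{Lat} constructed infinite games with every exponent in $[1/2,1]$, and a finite game with exponent $4/7$ under Rustichini's notion of regret. Those games were built to exhibit their rates and do not cover the present problem.

Our algorithm borrows forced price dispersion from \cite{dBZ,KZ} and the shape of its exploration bonus from \cite{APS}. The estimation lemma uses the least squares recursion of \cite{LW}. Reweighting least squares to improve its behavior under feedback also has precedents \cite{Guo}.

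\subsection{Contribution of this paper}
\begin{itemize}
\item We characterize the minimax regret of joint selection and pricing for each individual target sequence, with no logarithmic gap. The exponent ranges over $[4/7,2/3]$. Target variation can therefore help, but it never brings the regret down even to $\sqrt T$.
\item We show that this help requires individual meters. With an aggregate meter the rate is $T^{2/3}$ for every sequence.
\item We give one algorithm that adapts to every sequence. Its dependence on the number of users is also optimal in several regimes. With additive fees and a cap on the number of calls, it runs in polynomial time.
\end{itemize}

Section \ref{sec:model} gives the model and the main theorem, and Section \ref{sec:off} solves the offline problem. Section \ref{sec:on} presents the algorithm. Section \ref{sec:low} contains the lower bounds and examples, and Section \ref{sec:con} concludes. Complete proofs are in the Appendix.

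\section{Model and Problem Formulation}\label{sec:model}
There are $N\ge2$ users and $T\ge N$ slots. Fix constants $0<d_-<d_+$ and $B\ge\max\{3,d_+\}$.

\subsection{Utility Cost Model}
The targets $\bm d=(d_1,\dots,d_T)$ form an arbitrary deterministic sequence in $[d_-,d_+]$. After seeing $d_t$, the utility chooses a \emph{list} $S_t$ of users and offers them a price $\lambda_t\in[0,B]$.

The list comes from a \emph{menu} $\mathcal S$ of nonempty subsets of $\{1,\dots,N\}$ that includes all singletons. We write $J=|\mathcal S|$ and let $K$ be the size of the largest list. Calling $S$ costs a known fee $f(S)\in[0,4B^2|S|]$. As in \cite{LWZ}, the utility is also charged half the squared difference between the total response and the target.

\subsection{User Model}
User $i$ has cost $u_i(x)=\frac12\beta_ix^2+\alpha_ix$, with unknown $\alpha_i\in[0,B]$ and $\beta_i\in[1/B,B]$. When called at price $\lambda$, it minimizes $u_i(x)-\lambda x$ and so chooses
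\[
x_i(\lambda)=a_i\lambda-b_i,\qquad a_i=1/\beta_i,\quad b_i=\alpha_i/\beta_i .
\]
The parameter $\theta_i=(a_i,b_i)$ lies in the convex set $\mathcal P=\{(a,b):1/B\le a\le B,\ 0\le b\le Ba\}$. The realized change in consumption is
\[
\hat x_i^t=x_i(\lambda_t)\mathbf 1\{i\in S_t\}+\epsilon_i^t ,
\]
where the $\epsilon_i^t$ are independent standard Gaussians.

\subsection{Problem Formulation}
The social cost of a slot is $f(S_t)+\sum_iu_i(\hat x_i^t)+\frac12(\sum_i\hat x_i^t-d_t)^2$. Up to a constant that no decision affects, its mean is
\begin{equation}\label{cost}
C_\theta(S,\lambda,d)=f(S)+\sum_{i\in S}u_i(x_i(\lambda))+\frac12\Big(\sum_{i\in S}x_i(\lambda)-d\Big)^2 .
\end{equation}
If everyone is always called, this is the objective of \cite{LWZ}. We have absorbed their predetermined capacity into $d_t$ and dropped their normalization by $N$.

\subsection{Online Algorithm and Regret}
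With \emph{individual meters} the utility observes $\hat x_i^t$ for each $i\in S_t$. With an \emph{aggregate meter} it observes only $\sum_{i=1}^N\hat x_i^t$. Let $(S_t^*,\lambda_t^*)$ minimize $C_\theta(\cdot,\cdot,d_t)$. The regret of a possibly randomized policy is
\[
R=\E\sum_{t=1}^Tr_t,\qquad r_t=C_\theta(S_t,\lambda_t,d_t)-C_\theta(S_t^*,\lambda_t^*,d_t).
\]
For the two kinds of meter, $R^*_{\rm ind}(\bm d)$ and $R^*_{\rm agg}(\bm d)$ denote $\sup_f\inf_{\rm policy}\sup_\theta R$. The policy in this definition may depend on the whole sequence $\bm d$.

\subsection{Summary of main results}
Targets are always counted with multiplicity.
\begin{definition}
The \emph{cluster index} $h(\bm d)$ is the largest integer $h$ such that some interval of length $h^{-1/6}$ contains at least $h$ targets.
\end{definition}

\begin{theorem}\label{main}
Fix $N\ge3$ and a menu that contains at least one pair, for example the menu of all nonempty lists. For every $T\ge N$ and every target sequence,
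\[
R^*_{\rm ind}(\bm d)=\Theta\big(h(\bm d)^{2/3}\big),\qquad R^*_{\rm agg}(\bm d)=\Theta\big(T^{2/3}\big).
\]
Moreover, $cT^{6/7}\le h(\bm d)\le T$. The constant $c>0$ and the implied constants depend only on $N$, $B$ and $d_-$. The upper bounds are attained by policies that know neither $T$ nor the future targets.
\end{theorem}
In particular, the rate does not depend on the order of the targets, and a perfect forecast of them does not improve it.

\section{Offline optimal solution}\label{sec:off}
Write $a_S=\sum_{i\in S}a_i$ and $b_S=\sum_{i\in S}b_i$. Since $u_i(x_i(\lambda))=a_i\lambda^2/2-b_i^2/(2a_i)$, completing the square gives
\begin{equation}\label{square}
C_\theta(S,\lambda,d)=V_S(d)+\tfrac12a_S(1+a_S)\big(\lambda-\lambda_S(d)\big)^2,
\end{equation}
where
\begin{equation}\label{value}
\lambda_S(d)=\frac{d+b_S}{1+a_S},\qquad
V_S(d)=f(S)+\frac{(d+b_S)^2}{2(1+a_S)}-\sum_{i\in S}\frac{b_i^2}{2a_i}.
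\end{equation}
The price $\lambda_S(d)$ is a weighted average of $d$ and the $\alpha_i$, so it lies in $[0,B]$. Hence $S_t^*$ minimizes $V_S(d_t)$, and $\lambda_t^*=\lambda_{S_t^*}(d_t)$.

These formulas explain Theorem \ref{main}. The optimal price depends only on the aggregates $a_S$ and $b_S$, as observed in \cite{LWZ}. The last term of $V_S$ does not. Two lists can therefore look identical on an aggregate meter at every price and still have different costs.

With individual meters, the hard case is that of two nearly tangent parabolas $V_S$ and $V_{S'}$. Suppose $S$ may be better by about $\delta$ on a window of targets of width $\sqrt\delta$, whose optimal prices are near $p$. To settle the matter, the utility must learn a slope to accuracy $\delta$. This needs calls with $\sum_t(\lambda_t-p)^2\approx\delta^{-2}$. Each such call costs about $(\lambda_t-p)^2$, whether the utility distorts the price or uses $S$ outside the window. Ignoring the matter costs $\delta h$ if the window holds $h$ targets. The two losses balance when $\sqrt\delta=h^{-1/6}$, and both then equal $h^{2/3}$.

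\section{Online strategy and regret analysis}\label{sec:on}
This section assumes individual meters.

\subsection{Regret formulation}
By \eqref{cost} and \eqref{square}, there is an $L\ge1$, polynomial in $B$ and $K$, such that for all admissible arguments
\begin{equation}\label{basic}
|C_\theta(S,\lambda,d)-C_{\theta'}(S,\lambda,d)|\le L\sum_{i\in S}\|\theta_i-\theta_i'\|,\qquad
\frac{(\lambda_t-\lambda_{S_t}(d_t))^2}{2B}\le r_t\le L .
\end{equation}
Choosing the wrong list can cost as much as the estimation error itself, whereas a wrong price costs only its square.

To track the dependence on $N$ we refine the cluster index.
\begin{definition}
For $j\ge N$, let $m_j(\bm d)$ be the largest positive integer $m$ such that some $j$ intervals of length $m^{-1/6}$ together contain at least $Nm$ targets. If there is none, let $m_j(\bm d)=0$.
\end{definition}
Since $T\ge N$, the full sequence has $m_j(\bm d)\ge1$.

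\subsection{Online learning procedure}
After seeing $d_t$, let $m$ be the smallest of $1,2,4,\dots$ that is strictly larger than $m_J(d_1,\dots,d_t)$. An \emph{epoch} is a maximal run of slots with the same $m$. All observations are discarded when an epoch begins. Within an epoch, put
\[
\rho=m^{2/3},\qquad\Delta=m^{-1/3},\qquad w=m^{-1/6},\qquad n_0=2\lceil\rho\rceil .
\]
Each user has a \emph{record} $(\lambda_s,\hat x_s)_{s\le n}$ of its own $n$ calls in the epoch. The index $s$ always refers to a position in a record. Entry $s$ has weight $\omega_s=1$ if $s\le n_0$, and $\omega_s=\min\{1,\sqrt{s/m}\}$ otherwise. Define
\[
P=\sum_s\omega_s,\quad \bar\lambda=\frac1P\sum_s\omega_s\lambda_s,\quad
W=\sum_s\omega_s(\lambda_s-\bar\lambda)^2,\quad
\ell(\lambda)=\frac1P+\frac{(\lambda-\bar\lambda)^2}{W}.
\]
We call $W$ the \emph{dispersion} of the record. A subscript $i$ indicates the user, and $\hat\theta_i$ is the estimate defined in Section \ref{sec:reg}.

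\begin{algorithm}[h]
\caption{Selection and pricing within one epoch}\label{alg}
\begin{algorithmic}[1]
\State \emph{Initial slots:} call each user alone, $\lceil\rho\rceil$ times at price $0$ and $\lceil\rho\rceil$ times at price $B$.
\For{each remaining slot $t$ of the epoch}
\If{some user has $W_i<n_i^{2/3}$}
\State \emph{Probe:} call one such user alone, at the endpoint of $[0,B]$ farther from $\bar\lambda_i$.
\Else
\State \emph{Regular slot:} set $g_i(\lambda)=m^{1/3}W_i^{-1/4}\sqrt{\ell_i(\lambda)}$ for all $i$.
\State Choose $(S_t,\lambda_t)$ to minimize $C_{\hat\theta}(S,\lambda,d_t)-\sum_{i\in S}g_i(\lambda)$ to within $t^{-2}$.
\EndIf
\State Update the records of the called users.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
For every menu, fee, parameter and target sequence, Algorithm \ref{alg} has
\[
R\le \mathrm{poly}(B,K)\,N\,m_J(\bm d)^{2/3}.
\]
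\end{theorem}
\begin{proof}[Sketch of proof]
The targets of an epoch are not too clustered. Many calls therefore produce either a large dispersion or a large regret. This bounds the probes, and the errors and bonuses of the called users, by a sublinear function of the regret itself.

The bonus is not a confidence bound, and it may fail to cover the error of a user in the optimal list. We show that it fails only for prices in a short interval, which few slots can have as their optimal price. Tolerating these failures avoids the usual logarithmic factor. The full proof is in the Appendix.
\end{proof}

\subsection{Weighted iterative linear regression}\label{sec:reg}
With $z(\lambda)=(\lambda,-1)^\top$, set
\[
G=\sum_s\omega_sz(\lambda_s)z(\lambda_s)^\top,\qquad
\tilde\theta=G^{-1}\sum_s\omega_sz(\lambda_s)\hat x_s .
\]
The estimate $\hat\theta$ is the Euclidean projection of $\tilde\theta$ onto $\mathcal P$. For adaptively chosen prices, the standard bound on the squared error of ordinary least squares carries a factor $\log n$ \cite{LW}. The increasing weights remove the part of this factor that comes from the first $m$ entries.

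\section{Lower Bounds and Examples}\label{sec:low}
\subsection{Lower bounds}
\begin{theorem}\label{lower}
There are per-user fees and a constant $c>0$, depending only on $B$ and $d_-$, with the following property. Let $f(S)$ be the sum of the fees of the users in $S$. For every $N\ge2$, menu, target sequence and policy with individual meters, some $\theta$ has
\[
R\ge c\,N\,m_N(\bm d)^{2/3}.
\]
\end{theorem}
Theorem \ref{main} takes the worst case over fees. The next result shows that its rates already occur with a flat charge per call.
\begin{proposition}\label{flat}
Let $N=6$, allow all nonempty lists, and let $f(S)=|S|/2$. For suitable $B$ and $d_-<d_+$, both lower bounds of Theorem \ref{main} hold for this fee and every target sequence.
\end{proposition}

\subsection{Particular target sequences}
The simulations in \cite{LWZ} show logarithmic regret for each of the three target patterns below. Selection separates them.
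\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Targets & Order of $h$ & Individual meters & Aggregate meter\\\hline
Independent and uniform & $T^{6/7}$ & $T^{4/7}$ & $T^{2/3}$\\
Uniform, each held for four slots & $T^{6/7}$ & $T^{4/7}$ & $T^{2/3}$\\
A fixed positive fraction identical & $T$ & $T^{2/3}$ & $T^{2/3}$\\\hline
\end{tabular}
\end{center}
The first two rows describe the realized sequence with probability tending to one. Indeed, by Chernoff's bound every cell of a grid of mesh $T^{-1/7}$ holds $O(T^{6/7})$ targets. If $h\ge T^{6/7}$, the interval defining $h$ meets at most two cells. Targets evenly spaced in a window of width $\Theta(T^{-\gamma})$, with $0\le\gamma\le1/6$, give regret $\Theta(T^{4(1+\gamma)/7})$. Thus every exponent in $[4/7,2/3]$ occurs.

\subsection{Many users}
For bounded $K$, Theorems \ref{upper} and \ref{lower} also match in $N$ whenever $m_J=O(m_N)$. Keeping the best $N$ of $J$ intervals shows that $m_J\le(2J/N)m_N$, so they match when $J=O(N)$. Evenly spaced targets then have minimax regret
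\[
\Theta\big(\min\{NT^{4/7},\,N^{1/3}T^{2/3}\}\big).
\]
They match for every menu when $N\ge T^{1/7}$. In that case $m\le T/N$ implies $Nm^{-1/6}\ge1$, so $N$ intervals can cover a fraction $1/\lceil B\rceil$ of the targets. Both indices are then $\Theta(T/N)$, and the rate is $N^{1/3}T^{2/3}$ for every sequence. Target variation thus helps only when the utility chooses among few participants, such as large loads or customer segments.

\section{Conclusion}\label{sec:con}
Choosing whom to call turns the logarithmic regret of DR pricing into a polynomial one. With individual meters the rate is set by the cluster index of the targets, and with an aggregate meter it is always $T^{2/3}$. For a fixed number of users the bounds are tight. We have not determined the optimal dependence on the list size $K$, nor on the menu size when $J$ is much larger than $N$ and $N<T^{1/7}$.

\appendix
\subsection{Preliminaries}
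In this subsection and the next, $X\lesssim Y$ means $X\le\mathrm{poly}(B,K)\,Y$. Fix an epoch, which is a deterministic set of slots. By the choice of $m$,
\begin{equation}\label{spread}
\text{any $J$ intervals of length $w$ contain fewer than $Nm$ targets of the epoch.}
\end{equation}
We will use $m\Delta=mw^2=\rho$ and $\rho^{-1/2}=\Delta$. Let $\bar R=(N\rho)^{-1}\sum_tr_t$, summed over the epoch. For a record, put $\nu=n/m$ and $y=W/\rho$.

After the initial slots $y_i\ge1$, because $W_i\ge n_0B^2/4$. In a regular slot every user satisfies
\begin{equation}\label{regular}
\nu_i\le y_i^{3/2},\qquad g_i(\lambda)=\Delta y_i^{-1/4}\sqrt{m\ell_i(\lambda)} .
\end{equation}
Direct computation gives $\det G=PW$ and $\ell(\lambda)=z(\lambda)^\top G^{-1}z(\lambda)$. Hence $\ell(\lambda)$ does not increase as a record grows. Since $\operatorname{tr}G\le(1+B^2)P$, the smallest eigenvalue of $G$ is at least $W/(1+B^2)$.

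Let $P_s,W_s,\bar\lambda_s,G_s$ denote the values after $s$ entries. For $s>n_0$,
\begin{equation}\label{update}
W_s-W_{s-1}=\omega_s\frac{P_{s-1}}{P_s}(\lambda_s-\bar\lambda_{s-1})^2,\qquad
P_{s-1}\ge\frac{P_s}2\ge\frac{s\omega_s}4 .
\end{equation}
The last inequality holds because $\omega_j\ge(j/s)\omega_s$ for $j\le s$.

\begin{lemma}\label{est}
There are random variables $\xi_i\ge1$ with $\E\xi_i^{46}\lesssim1$ such that, in every regular slot and for every user,
\[
L\|\hat\theta_i-\theta_i\|\le\eta_i:=\xi_i\Delta y_i^{-2/5}.
\]
\end{lemma}
\begin{proof}
Fix a user and let $Q_s=(\tilde\theta_s-\theta)^\top G_s(\tilde\theta_s-\theta)$. The initial design is deterministic, so $Q_{n_0}$ is $\chi^2_2$ and $\E e^{Q_{n_0}/4}=2$. For $s>n_0$ put
\[
\psi=1-\frac{\det G_{s-1}}{\det G_s}\in[0,1),\qquad
\phi=\sqrt{\omega_s}\,z(\lambda_s)^\top(\tilde\theta_{s-1}-\theta).
\]
Both are determined before the noise $\epsilon$ of entry $s$ is drawn. The Sherman--Morrison formula gives
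\[
Q_s-Q_{s-1}=\psi\omega_s\epsilon^2+(1-\psi)\big(2\sqrt{\omega_s}\,\phi\epsilon-\phi^2\big).
\]
Integrating over $\epsilon$, and using $1-\psi\omega_s/2\ge1/2$, we get
\[
\E_\epsilon e^{(Q_s-Q_{s-1})/4}
=\Big(1-\frac{\psi\omega_s}2\Big)^{-1/2}
\exp\Big(\frac{(1-\psi)^2\omega_s\phi^2}{8(1-\psi\omega_s/2)}-\frac{(1-\psi)\phi^2}4\Big)\le e^{\psi\omega_s/2}.
\]
Let $H_n=\sum_{s=n_0+1}^n\omega_s\log(\det G_s/\det G_{s-1})$. Since $\psi\le-\log(1-\psi)$, the process $\exp(Q_n/4-H_n/2)$, evaluated at the current record length, is a supermartingale over the slots. By Ville's maximal inequality, $\zeta=\max_n(Q_n-2H_n)\ge0$ satisfies $\Prob(\zeta\ge x)\le2e^{-x/4}$.

By \eqref{update}, $\omega_s\log(P_s/P_{s-1})\le\omega_s^2/P_{s-1}\le4\omega_s/s$. In a regular slot, \eqref{regular} therefore gives
\[
H_n\le\log y+4\sum_{s=n_0+1}^n\frac{\omega_s}s\le\log y+8+4\log\max\{1,\nu\}\le8+7\log y .
\]
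Using $\log y\le5y^{1/5}$, we obtain
\[
\|\tilde\theta-\theta\|^2\le\frac{(1+B^2)Q_n}{\rho y}\le(1+B^2)(\zeta+86)\,\Delta^2y^{-4/5}.
\]
Projection does not increase the error. Take $\xi=L\sqrt{(1+B^2)(\zeta+86)}$.
\end{proof}

\begin{lemma}\label{count}
On any sample path, choose an initial segment of each user's record. Let $\bar\nu$ and $\bar y$ be the averages of $\nu_i$ and $y_i$ over these $N$ segments, an empty segment contributing zero. Then
\[
\bar\nu\lesssim(1+\bar R+\bar y)^{1/3}.
\]
\end{lemma}
\begin{proof}
Let $v=(1+\bar R+\bar y)^{1/3}\ge1$. Set aside the first $m$ entries of each segment, at most $Nm$ in all. The remaining entries have weight one.

For a nonempty segment $i$ with mean $\bar\lambda_i$ and a list $S\ni i$, define the real number $D_{i,S}$ by $\lambda_S(D_{i,S})=\bar\lambda_i$. There are at most $KJ$ such numbers. If a remaining entry of user $i$ was made in slot $t$, then \eqref{value} and \eqref{basic} give
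\[
(d_t-D_{i,S_t})^2=(1+a_{S_t})^2(\lambda_{S_t}(d_t)-\bar\lambda_i)^2\lesssim r_t+(\lambda_t-\bar\lambda_i)^2 .
\]
A slot makes at most $K$ entries, so these squares sum to $\lesssim N\rho v^3$. The number of remaining entries with $|d_t-D_{i,S_t}|>vw$ is therefore $\lesssim N\rho v/w^2=Nmv$.

The other remaining entries have their targets in a union of $KJ\lceil2v\rceil$ intervals of length $w$. By \eqref{spread} there are at most $K^2\lceil2v\rceil Nm$ of them. Adding the three counts proves the lemma.
\end{proof}

The lower bounds use a standard testing argument in the following form.
\begin{lemma}\label{test}
Let $\Lambda>0$, and let $U,Z\ge0$ be random variables with $\max\{U,Z\}\ge\Lambda$. If $\KL(\Prob_0\|\Prob_1)\le\E_0U/\Lambda$, then $\E_0U+\E_1Z\ge\Lambda/8$.
\end{lemma}
\begin{proof}
Suppose $\E_0U<\Lambda/8$. The inequalities of Markov and Pinsker give $\Prob_1(U\ge\Lambda)\le1/8+1/4$. Hence $\E_1Z\ge5\Lambda/8$.
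\end{proof}
We compute divergences by the chain rule. For a fixed policy, $\KL(\Prob_0\|\Prob_1)$ is the $\Prob_0$-expectation of the sum, over all readings, of the squared difference of the two means divided by twice the variance.

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
It suffices to show that $\E\bar R\lesssim1$ in each epoch, because the values of $m$ are distinct powers of two not exceeding $2m_J(\bm d)$. The initial slots cost at most $4LN\rho$, and we may assume that the epoch outlasts them. In a regular slot, \eqref{basic}, Lemma \ref{est} and the selection rule give
\begin{equation}\label{decomp}
r_t\le t^{-2}+\sum_{i\in S_t}\eta_i+\sum_{i\in S_t}g_i(\lambda_t)+\sum_{i\in S_t^*}\big(\eta_i-g_i(\lambda_t^*)\big)_+ .
\end{equation}
We bound the probes and then the three sums.

\emph{Step 1: probes.} A probed user has $\nu_i^{2/3}>y_i\ge1$, so its new entry has weight one. By \eqref{update}, the probe raises $W_i$ by at least $B^2/8\ge1$.

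For each user take the record just before its last probe, or the empty segment if it has none. That user has at most $W_i$ probes, and $y_i\le\nu_i^{2/3}$. Jensen's inequality and Lemma \ref{count} give
\[
\bar y\le\bar\nu^{2/3}\lesssim(1+\bar R+\bar y)^{2/9}.
\]
Thus $\bar y\lesssim(1+\bar R)^{2/9}$, and the probes cost $\lesssim N\rho(1+\bar R)^{2/9}$.

\emph{Step 2: errors of called users.} Say that user $i$ is at \emph{level} $k\ge0$ if $2^k\le y_i<2^{k+1}$ at the start of the slot. Let $n_{ik}=m\nu_{ik}$ be the length of its record just before its last regular call at level $k$, or zero if there is none. The user has at most $n_{ik}$ regular calls at that level. By \eqref{regular} and Lemma \ref{count},
\begin{equation}\label{levels}
\nu_{ik}\le3\cdot2^{3k/2},\qquad \frac1N\sum_i\nu_{ik}\lesssim2^{k/3}(1+\bar R)^{1/3}.
\end{equation}
Considering separately $\xi_i\le2^{k/30}$ and $\xi_i>2^{k/30}$ shows that $\xi_i\nu_{ik}\le2^{k/30}\nu_{ik}+3\xi_i^{46}$. Since $\frac1{30}+\frac13<\frac25$, the first sum in \eqref{decomp} totals at most
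\[
\rho\sum_k2^{-2k/5}\sum_i\xi_i\nu_{ik}\lesssim N\rho(1+\bar R)^{1/3}+\rho\sum_i\xi_i^{46}.
\]

\emph{Step 3: bonuses of called users.} Fix $i$ and $k$. Let $I$ be the set of record positions created by regular calls of $i$ at level $k$, so $s\le n_{ik}+1$ for $s\in I$. Let $\ell_s$ be the value of $\ell(\lambda_s)$ just before entry $s$. By \eqref{update},
\[
\ell_s\le\frac4{s\omega_s}+\frac{2(W_s-W_{s-1})}{\omega_s2^k\rho},\qquad
\sum_{s\in I}(W_s-W_{s-1})\le2^k\rho+B^2 .
\]
From $\omega_s^{-1}\le1+\sqrt{m/s}$ we get
\[
\sum_{s\in I}(s\omega_s)^{-1/2}\le6\sqrt{m+n_{ik}},\qquad\sum_{s\in I}\omega_s^{-1}\le3(m+n_{ik}).
\]
The Cauchy--Schwarz inequality now yields $\sum_{s\in I}\sqrt{\ell_s}\lesssim\sqrt{m+n_{ik}}$. By \eqref{regular}, these calls collect a total bonus $\lesssim\rho2^{-k/4}\sqrt{1+\nu_{ik}}$. By Jensen's inequality and \eqref{levels}, the second sum in \eqref{decomp} totals
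\[
\lesssim N\rho\sum_k2^{-k/4}2^{k/6}(1+\bar R)^{1/6}\lesssim N\rho(1+\bar R)^{1/6}.
\]

\emph{Step 4: users of the optimal lists.} Let $\mu_i$ be the maximum, over intervals of length $w$, of the number of slots of the epoch with $i\in S_t^*$ and $\lambda_t^*$ in the interval. This number is deterministic. By \eqref{value}, the slots counted by $\mu_1,\dots,\mu_N$ have their targets in at most $KJ$ intervals of length $(1+KB)w$. Each slot is counted at most $K$ times, so \eqref{spread} gives $\sum_i\mu_i\lesssim Nm$.

Fix $i$ and $k$. Let $\mathcal F$ be the set of regular slots in which $i\in S_t^*$, user $i$ is at level $k$, and $g_i(\lambda_t^*)<\eta_i$. In each such slot,
\[
\sqrt{m\ell_i(\lambda_t^*)}<\xi_iy_i^{1/4-2/5}\le\xi_i2^{-3k/20}.
\]
Let $\bar\lambda'$, $W'$ and $\ell'$ describe the record of $i$ at the start of the last slot of $\mathcal F$. Since $\ell$ does not increase over time, every $t\in\mathcal F$ satisfies
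\[
|\lambda_t^*-\bar\lambda'|\le\sqrt{W'\ell'(\lambda_t^*)}\le\sqrt{2^{k+1}\rho/m}\;\xi_i2^{-3k/20}=\sqrt2\,\xi_i2^{7k/20}w .
\]
Hence $|\mathcal F|\le4\xi_i2^{7k/20}\mu_i$. User $i$ contributes at most $\xi_i\Delta2^{-2k/5}$ in each of these slots. Since $\frac7{20}<\frac25$, the third sum in \eqref{decomp} totals $\lesssim\Delta\sum_i\xi_i^2\mu_i$.

\emph{Step 5: conclusion.} Dividing all these bounds by $N\rho$ gives
\[
\bar R\lesssim(1+\bar R)^{1/2}+X,\qquad X=\frac1N\sum_i\xi_i^{46}+\frac1{Nm}\sum_i\xi_i^2\mu_i .
\]
As $\bar R$ is finite, it follows that $\bar R\lesssim1+X$. Finally, $\E X\lesssim1$ by Lemma \ref{est} and Step 4.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Constants in this proof depend only on $B$ and $d_-$.

\emph{Step 1: nearly tangent users.} Put $\alpha=d_-/2$ and $\varphi=d_-^2/24$. User 1 has fee $2B^2$ and cost $u_1(q)=q^2/2+\alpha q$. Every other user has fee $2B^2+\varphi$. Write $V=V_{\{1\}}$.

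For $D\in[d_-,d_+]$ and $|v|\le\varphi/2$, put
\[
x=\frac{D-\alpha}2\in\Big[\frac{d_-}4,\frac B2\Big],\qquad p=\alpha+x,\qquad
\kappa=\frac{\varphi+v}{x^2}\in\Big[\frac{2\varphi}{B^2},1\Big].
\]
A user of \emph{type} $(D,v)$ has cost
\[
u(q)=u_1(q)+\kappa(q-x)^2-\varphi-v .
\]
This cost is admissible: $u(0)=0$, its $\beta$ is $1+2\kappa\in[1,3]$, and its linear coefficient is $\alpha-2\kappa x\in[0,\alpha]$. Its response is $q=x+(\lambda-p)/(1+2\kappa)$. If user $i$ has this type, then
\[
C_\theta(\{i\},\lambda,d)-V(d)=-v+\Big(q-x-\frac{d-D}2\Big)^2+\kappa(q-x)^2 .
\]
With $c_0=2\varphi/(9B^2)$, this implies
\begin{align}
C_\theta(\{i\},\lambda,d)-V(d)&\ge-v+c_0\max\{(d-D)^2,(\lambda-p)^2\},\label{lb1}\\
C_\theta(\{i\},p,d)-V(d)&=-v+(d-D)^2/4.\label{lb2}
\end{align}
Suppose that all of users $2,\dots,N$ have such types. Then $u_i\ge-B^2/8$ for all $i$, and $V(d)\le5B^2/2$. Therefore
\begin{equation}\label{lb3}
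C_\theta(S,\lambda,d)-V(d)\ge B^2|S|/2\qquad\text{whenever }|S|\ge2 .
\end{equation}

\emph{Step 2: placing the users.} Let $m=m_N(\bm d)$, $\varepsilon=\min\{1,\sqrt{\varphi/2}\}$ and $\delta=\varepsilon^2m^{-1/3}$. Divide the line into consecutive cells of length $\sqrt\delta$. The $N$ intervals defining $m$ meet at most $3N/\varepsilon$ cells.

Let $k_0=1+\lceil c_0^{-1/2}\rceil$. Among those cells, keep one residue class modulo $k_0$ that holds at least $Nm/k_0$ targets. Distinct kept cells are at least $\sqrt{\delta/c_0}$ apart. Let kept cell $j$ hold $T_j$ targets, and put $m_0=\varepsilon m/(6k_0)$. Then
\[
\sum_j\lfloor T_j/m_0\rfloor\ge6N/\varepsilon-3N/\varepsilon\ge N .
\]
We can therefore partition users $2,\dots,N$ into groups $I_j$ with $|I_j|m_0\le T_j$. Discard the cells whose group is empty. In each remaining cell choose a target $D_j$, and let $p_j$ be the corresponding price.

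Draw independent variables $\sigma_j$, each equal to $0$ with probability $1/2$ and otherwise uniform on $I_j$. User $i\in I_j$ has type $(D_j,\delta)$ if $\sigma_j=i$, and type $(D_j,-\delta)$ otherwise.

\emph{Step 3: two sources of regret.} For $i\in I_j$ define
\[
U_i=\sum_{t:\,i\in S_t}\big(\delta+c_0(\lambda_t-p_j)^2\big),\qquad
Z_i=\frac\delta2\,\#\{t:d_t\text{ is in cell }j,\ i\notin S_t\}.
\]
The optimal cost is at most $V(d_t)$, and $\delta+c_0B^2\le B^2/2$. Hence \eqref{lb1} and \eqref{lb3} give
\begin{equation}\label{src1}
\sum_tr_t\ge\sum_{j:\sigma_j=0}\ \sum_{i\in I_j}U_i .
\end{equation}
Now suppose $\sigma_j=i$ and $d_t$ is in cell $j$. By \eqref{lb2}, the optimal cost is at most $V(d_t)-\delta/2$. Every list without $i$ costs at least $V(d_t)$, by \eqref{lb1}, \eqref{lb3} and the separation of the cells. Thus
\begin{equation}\label{src2}
\sum_tr_t\ge\sum_{j:\sigma_j\ne0}Z_{\sigma_j}.
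\end{equation}

\emph{Step 4: testing.} Fix $j$, a user $i\in I_j$, and all $\sigma_{j'}$ with $j'\ne j$. Let $\Prob_0$ and $\Prob_i$ be the laws of the history when $\sigma_j=0$ and when $\sigma_j=i$. Only the mean response of user $i$ differs, and by at most $64\delta|\lambda_t-p_j|/d_-^2$. Hence $\KL(\Prob_0\|\Prob_i)=O(\delta^2\E_0U_i)$.

User $i$ is either called or omitted in at least half of the $T_j$ slots of its cell. So $\max\{U_i,Z_i/|I_j|\}\ge\delta m_0/4$. Both $\delta m_0$ and $\delta^{-2}$ are of order $m^{2/3}$, and Lemma \ref{test} gives
\[
\E_0U_i+\E_iZ_i/|I_j|\ge c_1m^{2/3}
\]
for a constant $c_1>0$. Average \eqref{src1} and \eqref{src2}, and take the expectation over $\sigma$. The resulting mean regret is at least $\frac14(N-1)c_1m^{2/3}$, so some value of $\sigma$ has at least this regret.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
\emph{The index.} Clearly $h\le T$. An interval of length $(h+1)^{-1/6}$ holds at most $h$ targets. Hence $T\le h\lceil B(h+1)^{1/6}\rceil$, which gives $h\ge cT^{6/7}$.

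\emph{Individual meters.} The interval defining $h$ shows that $m_N\ge\max\{1,\lfloor h/N\rfloor\}\ge h/(2N)$. One of the intervals defining $m_J$ holds at least $n=\lceil Nm_J/J\rceil$ targets. Its length is at most $n^{-1/6}$, because $n\le m_J$. Hence $m_J\le Jh/N$. Theorems \ref{upper} and \ref{lower} now give $R^*_{\rm ind}=\Theta(h^{2/3})$.

\emph{Aggregate meter, upper bound.} Use blocks of lengths $\tau=1,2,4,\dots$. In each block, as far as time allows, call every user alone $\lceil\tau^{2/3}\rceil$ times at price $0$ and as often at price $B$. Projected least squares then has $\E\|\hat\theta_i-\theta_i\|=O(\tau^{-1/3})$. Minimize $C_{\hat\theta}$ for the rest of the block. By \eqref{basic} the block costs $O(\tau^{2/3})$, and the blocks sum to $O(T^{2/3})$.

\emph{Aggregate meter, lower bound.} Relabel so that $\{2,3\}\in\mathcal S$. Set $f(\{1\})=0$, $f(\{2,3\})=1/4$, and $f(S)=4B^2|S|$ otherwise. Let $\delta=T^{-1/3}/8$ and $v\in\{-\delta,\delta\}$. Take
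\[
\beta_2=\beta_3=2,\qquad\alpha_2=1+\sqrt{1/2+2v},\qquad\alpha_3=1-\sqrt{1/2+2v},
\]
and $\alpha_i=\beta_i=1$ for all other users. The lists $\{1\}$ and $\{2,3\}$ both have total response $\lambda-1$, and
\[
C_\theta(\{2,3\},\lambda,d)=C_\theta(\{1\},\lambda,d)-v .
\]
Every other list has regret at least $1$.

Let $U$ and $Z$ be the total regret of the realized decisions, evaluated at $v=-\delta$ and at $v=\delta$. Let $\Prob_0$ and $\Prob_1$ be the corresponding laws. Then $U+Z\ge\delta T$. The mean reading depends on $v$ only for lists containing exactly one of users 2 and 3, and it then changes by at most $2\delta$. The variance of a reading is $N\ge3$, so $\KL(\Prob_0\|\Prob_1)\le\delta^2\E_0U$. Lemma \ref{test} with $\Lambda=T^{2/3}/16$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{flat}}
\begin{proof}
Take $B=2500$ and $[d_-,d_+]=[43,43+\gamma]$, with $\gamma>0$ small. For $D$ in this interval put $p=D-42$. Describe user $i$ by $\beta_i$ and $q_i=x_i(p)$, so that $\alpha_i=p-\beta_iq_i$. With $q_S=\sum_{i\in S}q_i$, \eqref{value} becomes
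\[
V_S(d)=pd-\frac{p^2}2+\sum_{i\in S}\frac{1-\beta_iq_i^2}2+\frac{(d-p-q_S)^2}{2(1+a_S)},\qquad
\lambda_S(d)=p+\frac{d-p-q_S}{1+a_S}.
\]
We start from integers $q_i\in[11,50]$ and $\beta_i=q_i^{-2}$, so that the sum in $V_S$ vanishes. If $\gamma$ is small, every list with $q_S\ne42$ has regret bounded below by a positive constant, at all prices and targets. The same lists keep this property under small perturbations of the parameters.

Below, $\varepsilon>0$ is a sufficiently small constant and $v\in\{-\delta,\delta\}$. We define $U,Z,\Prob_0,\Prob_1$ as in the previous proof.

\emph{Individual meters.} Let $\delta=\varepsilon^2h^{-1/3}$. By subdividing the interval defining $h$, choose a target $D$ with at least $\varepsilon h/2$ targets within distance $\sqrt\delta$. Take $q=(42,21,21,50,50,50)$. Only $\{1\}$ and $\{2,3\}$ have $q_S=42$, and their slopes $a_S$ are $42^2$ and $42^2/2$.

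Replace $\beta_2$ by $(1+2v)/21^2$, keeping $q_2$ fixed. Then
\[
V_{\{2,3\}}(d)-V_{\{1\}}(d)=-v+\kappa(d-D)^2,
\]
where $\kappa\le1/2$ is bounded away from zero. When $v=-\delta$, this identity and \eqref{square} show that every call of user 2 has regret $\Omega(\delta+(\lambda_t-p)^2)$. The two mean responses of user 2 differ by $O(\delta|\lambda_t-p|)$, so $\KL(\Prob_0\|\Prob_1)=O(\delta^2\E_0U)$. When $v=\delta$, omitting user 2 costs at least $\delta/2$ whenever $|d_t-D|\le\sqrt\delta$. Hence $U+Z=\Omega(\delta h)$, and Lemma \ref{test} gives regret $\Omega(h^{2/3})$.

\emph{Aggregate meter.} Let $\delta=\varepsilon T^{-1/3}$, $D=43$ and $q=(11,15,16,12,13,17)$. Only $\{1,2,3\}$ and $\{4,5,6\}$ have $q_S=42$. Both have $a_S=602$, so their total responses agree at every price.

Replace $(q_1,q_2)$ by $(11+v,15-v)$, keeping the $\beta_i$ fixed. The total responses of these two lists do not change. The cost of the first falls by $v(1/11-1/15)+O(v^2)$, so $U+Z=\Omega(\delta T)$. Only lists with regret bounded away from zero carry information about $v$, so $\KL(\Prob_0\|\Prob_1)=O(\delta^2\E_0U)$. Lemma \ref{test} gives regret $\Omega(T^{2/3})$.
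\end{proof}

\subsection{Computation}
The largest number of targets covered by $J$ intervals of a given length can be found by dynamic programming over the sorted targets. At most $\min\{J,t\}$ intervals are needed, so the epoch parameter is computable in time polynomial in $t$.

In a regular slot, the objective is Lipschitz in $\lambda$ with constant $\mathrm{poly}(B,K)$, because $g_i$ has Lipschitz constant at most $m^{1/3}W_i^{-3/4}\le1$. A price grid of mesh $t^{-2}/\mathrm{poly}(B,K)$ therefore suffices, and a small menu can be enumerated.

Suppose instead that the menu consists of all nonempty lists of size at most $K$, and that the fees are additive. At a fixed price, the objective is a sum over users plus a quadratic in their total predicted response. Inside the quadratic, round each predicted response to a multiple of $t^{-2}/\mathrm{poly}(B,K)$. The standard knapsack recursion, with the number of chosen users and their rounded total as its state, then reaches the required accuracy in time polynomial in $B$, $N$ and $t$.

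\end{document}
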